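# The Least Overlap of Rank Metric Balls: Sharp Exponents for Tall Matrices, Moderate Rates, and Large Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U(K)$ be the largest volume of a union of $K$ balls of rank radius $\rho$ in the space of $m\times n$ matrices over $\mathrm{GF}(q)$, where $0<\rho<n\le m$. Let $v$ be the volume of one ball. The relative overlap $1-U(K)/(Kv)$ vanishes up to the Singleton bound $A$, and random centers show that it is at most $Kv/q^{mn}$. We prove that for $32A\le K\le q^{mn}/v$, the random estimate is optimal up to a factor $(nq)^{O(n)}$ in three cases:

- $m\ge 2n-\rho-1$;
- $\log_qK\le (m-\rho)(m+2n-3\rho)/4$;
- $\rho\ge m/\sqrt2+1$.

In these cases we obtain the best error exponent of any code under uniformly random errors of rank at most $\rho$. For the remaining parameters we lose a further factor of at most $q^{(n-\rho)^2/44}$.

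**Index Terms.** Rank metric codes, union of balls, covering radius, error exponent.

## I. Introduction

How much of a space can $K$ balls cover? Gadouleau and Yan [1, Lemma 2] gave an upper bound $B(K)$ for the rank metric and used it in their greedy construction of covering codes. The same estimate underlies the lower bound on covering codes in [2, Proposition 7]. Its proof finds one nearby center for each new center, by the Singleton bound, and subtracts the intersection of those two balls. In the other direction, [1, Lemma 4] subtracts all pairwise intersections in a maximum rank distance (MRD) code. The amounts subtracted in these two ways can differ by a factor $q^{\Theta(n^2)}$.

The question also has an operational meaning. Suppose that a uniformly random codeword is corrupted by a uniformly random matrix of rank at most $\rho$. The best decoder then fails with probability equal to the relative overlap of the balls around the codewords. Silva, Kschischang, and Kötter [3] found the capacity of the closely related channel whose error has rank exactly $\rho$. Tan, Balzano, and Draper [4] found the error exponent of minimum-rank decoding for a random parity-check ensemble. Their converse concerns the ensemble, so it does not exclude better individual codes. Such codes exist up to the Singleton bound, where MRD codes never fail.

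In this paper we bound the overlap of every code, linear or not. In the three ranges listed in the abstract, the advantage over random codes disappears, to leading order in the exponent, once the size exceeds the Singleton bound by a constant factor. In these ranges, this determines how far $B(K)$ can be improved. For tall matrices our bound is within a factor $O(\rho^2q^{n-\rho})$ of the truth, and an example shows that the factor $q^{n-\rho}$ cannot be removed in general. For square matrices, the sharp range includes all rates between the Singleton bound and three quarters of capacity, an interval that is nonempty when $\rho/n>1/3$. Outside the three ranges we do not determine the exponent exactly.

Counting pairs of intersecting balls is not enough, because the intersections might pile up on a few points. The same obstacle arises for the binary symmetric channel; see the work of Barg and McGregor [5], which builds on a method of Burnashev. Our main observation is that a point in very many rank balls forces a large neighborhood of it to be covered more than once.

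## II. Preliminaries

Let $\mathbb F=\mathrm{GF}(q)$, and identify $\mathrm{GF}(q^m)^n$ with $\mathbb F^{m\times n}$. Throughout, $0<\rho<n\le m$ and
$$a=m-\rho,\qquad b=n-\rho.$$
We write $x\gtrsim y$ if $x\ge cy$ for an absolute constant $c>0$. Constants in $O(\cdot)$ are also absolute.

Let $N_r$ be the number of matrices of rank $r$, let $v(r)$ be the volume of a ball of radius $r$, and put $v=v(\rho)$. We use $\prod_{i\ge1}(1-q^{-i})>1/4$ and the standard estimates (see [2, Lemma 5])
$$q^{r(n-r)}\le {n\brack r}<4q^{r(n-r)},\qquad q^{r(m+n-r)}\le v(r)<4q^{r(m+n-r)},\qquad N_r>\tfrac14q^{r(m+n-r)}. \tag{1}$$

A code is a list $C=(c_1,\dots,c_K)$ of matrices, with repetitions allowed. Its *relative overlap* is
$$P(C)=1-\frac1{Kv}\Big|\bigcup_i B_\rho(c_i)\Big|.$$
Let $P(K)=1-U(K)/(Kv)$ be the minimum over all codes of size $K$. Put
$$A=\max\{1,q^{m(n-2\rho)}\},\qquad \lambda=Kv/q^{mn},\qquad \Delta=ab-\log_qK .$$
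MRD codes [6] give $P(K)=0$ for $K\le A$. By (1), $q^{-\Delta}\le\lambda<4q^{-\Delta}$.

Among the $Kv$ pairs $(i,Y)$ with $Y\in B_\rho(c_i)$, let $\Pi(C)$ be the fraction for which $Y$ also lies in $B_\rho(c_{i'})$ for some $i'\ne i$. A point in $N\ge2$ balls contributes $N$ such pairs and $N-1$ to the overlap. Hence
$$\Pi(C)/2\le P(C)\le\Pi(C). \tag{2}$$

We also use Shearer's inequality [7]. If $\mathcal S$ is a finite set of $r$-tuples and the index sets $H_1,\dots,H_r$ cover each coordinate exactly $k$ times, then $|\mathcal S|^k\le\prod_i|\pi_{H_i}(\mathcal S)|$, where $\pi_H$ denotes projection.

## III. Geometrical Properties of Overlapping Balls

We begin with the neighborhood estimate. Write $\mu$ for density in $\mathbb F^{m\times r}$.

**Lemma 1.** *Let $0\le j<r\le m$, and let $\mathcal S,\mathcal B\subseteq\mathbb F^{m\times r}$ consist of matrices of rank $r$. Call an $(r-j)$-dimensional subspace $W\le\mathbb F^r$ free for $X$ if $\mathcal B$ contains every rank-$r$ matrix that agrees with $X$ on $W$. Suppose that, for each $X\in\mathcal S$, at most a fraction $\tau$ of these subspaces are not free.*

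*(a) If $\tau\le 1/(2r)$, then $\mu(\mathcal B)\ge\frac18\mu(\mathcal S)^{1-j/r}$.*

*(b) If $\tau\le2^{-r-1}$ and $\mu(\mathcal S)\ge q^{-tr}$ for a real $t\ge r$, then $\mu(\mathcal B)\ge(2r)^{-O(r)}q^{-(r-j)(t-j)}$.*

*Proof.* Put $k=r-j$. More than a quarter of the extensions of an injective map $W\to\mathbb F^m$ have rank $r$.

(a) Choose a random ordered basis of $\mathbb F^r$. For each $X\in\mathcal S$, with probability at least $1/2$ all $r$ cyclic intervals of $k$ basis vectors span free subspaces. Fix a basis for which this holds on a set $\mathcal S'$ containing at least half of $\mathcal S$. The projection of $\mathcal S'$ to each interval has density at most $4\mu(\mathcal B)$. Shearer's inequality gives $\mu(\mathcal S')^k\le(4\mu(\mathcal B))^r$, and (a) follows.

(b) Let $X$ be uniform on $\mathcal S$. For a matrix $Y$ and independent vectors $w_1,\dots,w_{l-1},w$, define the conditional density
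$$p_Y(w\mid w_{<l})=q^m\Pr\{Xw=Yw\mid Xw_h=Yw_h\text{ for all }h<l\}.$$
We set it to $1$ if the conditioning event is impossible. When the $Yw_h$ are fixed and $Yw$ is uniform, its mean is $1$.

For an ordered basis $\mathbf w$, let $p_l$ be the value of $p_Y(w_l\mid w_{<l})$ at $Y=X$. Put $\Xi=4r\,2^r r!$. Call $(X,\mathbf w)$ *good* if $\langle w_1,\dots,w_k\rangle$ is free for $X$ and
$$\prod_{l\le k}\max\{1,q^{-j}p_l\}\le\Xi\,q^{k(t-j)}. \tag{3}$$

*Step 1: for a uniformly random ordered basis, the pair is good with probability at least $1/(4\,r!)$.*

Fix an unordered basis. For an ordering $\mathbf w$ of it, a nonempty set $L\subseteq\{1,\dots,k\}$, and $l^*\in L$, put
$$F(Y)=\prod_{l\in L}p_Y(w_l\mid w_{<l})\prod_{h>k}p_Y(w_h\mid w_{<l^*}).$$
Averaging over $Yw_r,\dots,Yw_1$ in turn shows that $F$ has mean $1$ on $\mathbb F^{m\times r}$. Thus $\mathbb E F(X)\le1/\mu(\mathcal S)\le q^{tr}$. There are at most $\Xi/4$ such functions, so with probability at least $3/4$ all of them satisfy $F(X)\le\Xi q^{tr}$.

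For a random basis, all subspaces spanned by $k$ basis vectors are free with probability at least $1/2$. Both events therefore hold with probability at least $1/4$.

When they do, order the basis greedily: among the remaining vectors, choose $w_l$ to minimize $p_l$. Given $L$ of size $\ell$, let $l^*\in L$ maximize $p_l$. Each of the last $j$ factors of $F(X)$ is then at least $p_{l^*}$. Hence $(\prod_{l\in L}p_l)^{1+j/\ell}\le\Xi q^{tr}$, and
$$\prod_{l\in L}q^{-j}p_l\le\Xi\,q^{\ell(tr/(\ell+j)-j)}.$$
Since $t\ge r$, the exponent is nondecreasing for $\ell\le k$. At $\ell=k$ it equals $k(t-j)$. This proves (3), so at least one of the $r!$ orderings is good.

*Step 2: good pairs produce many points of $\mathcal B$.*

Given a basis $e_1,\dots,e_r$, let $E=\langle e_{k+1},\dots,e_r\rangle$, and choose $z_1,\dots,z_k\in E$ independently and uniformly. Put $w_l=e_l+z_l$ for $l\le k$ and $w_h=e_h$ for $h>k$. If the first basis is uniform, so is $\mathbf w$. We can therefore fix $e_1,\dots,e_r$ so that $(X,\mathbf w)$ is good with probability at least $1/(4\,r!)$.

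Let $Y$ agree with $X$ on $w_1,\dots,w_k$, and let it be independent and uniform on $E$. The joint law of $Y$ and $\mathbf z$ is
$$\Pr\{Y,\mathbf z\}=q^{-mr}\prod_{l\le k}q^{-j}p_Y(w_l\mid w_{<l}).$$
Define
$$Z_l=q^{-j}\sum_{z\in E}p_Y(e_l+z\mid w_{<l}),$$
which depends only on $Y,z_1,\dots,z_{l-1}$. Fix $Y$ and sum over $z_k,\dots,z_1$ in turn, omitting terms of probability zero. This gives $\sum_{\mathbf z}\Pr\{Y,\mathbf z\}/\prod_lZ_l\le q^{-mr}$. Consequently, for every $\Theta>0$,
$$\Pr\Big\{Y\in\mathcal B,\ \prod_lZ_l\le\Theta\Big\}\le\Theta\,\mu(\mathcal B). \tag{4}$$

Now condition on $(X,\mathbf z)$ with $(X,\mathbf w)$ good. Write $Z_l=q^{-j}p_l+Z_l'$. For $z\ne z_l$, the vector $Y(e_l+z)=Xw_l+Y(z-z_l)$ is uniform, so $\mathbb EZ_l'\le1$. With probability at least $7/8$ we thus have $\sum_l Z_l'\le8k$, which implies $\prod_l(1+Z_l')\le9^k$.

With probability more than $1/4$, the matrix $Y$ has rank $r$ and so lies in $\mathcal B$. Also $Z_l\le\max\{1,q^{-j}p_l\}(1+Z_l')$. By (3), the left side of (4) is therefore at least $1/(32\,r!)$ when $\Theta=9^r\Xi q^{k(t-j)}$. This proves (b). ∎

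We next apply Lemma 1 to balls whose radius is at most $n/2$.

**Lemma 2.** *Suppose that $\rho=r\le b$, and let $C$ be a code of size $K\ge4A$.*

*(a) We have*
$$\Pi(C)\gtrsim\min\Big\{q^{-r^2},\ r^{-2}\min_{0\le j<r}q^{-(1-j/r)(\Delta+(j+1)b)}\Big\}.$$

*(b) If $\Delta\ge(r-1)^2-5$, then*
$$\Pi(C)\ge(nq)^{-O(n)}\min_{0\le j<r}q^{-(1-j/r)(\Delta+j(b-r))}.$$

*Proof.* A *cell* is a pair $f=(i,R)$, where $R\le\mathbb F^n$ has dimension $r$. Its points are the matrices $Y$ for which $Y-c_i$ has row space exactly $R$. A basis of $R$ identifies these points with the rank-$r$ matrices in $\mathbb F^{m\times r}$.

Let $\mathcal B_f$ be the set of points of $f$ that lie in a ball with index other than $i$. Since $v\le{n\brack r}q^{mr}$,
$$\Pi(C)\ge\text{the average of }\mu(\mathcal B_f)\text{ over all cells }f. \tag{5}$$

*Step 1: close pairs of centers.* For each $2r$-dimensional $T\le\mathbb F^n$, call two indices equivalent if the difference of their centers has row space in $T$. There are at most $A=q^{m(n-2r)}$ classes. Split each class into groups of size $\lceil K/A\rceil$ and at most one smaller group. This gives at most $2A$ groups.

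Let $G_T$ be the graph joining distinct indices in the same group. Its degrees are below $K/A$. By Cauchy–Schwarz, it has at least $K^2/(2A)-K\ge K^2/(4A)$ ordered edges.

Call an edge *short* if its centers are at distance at most $r$. Suppose that at least half of the edges, counted over all $T$, are short. Then at least $1/8$ of the pairs $(i,T)$ have a short edge at $i$. For each such pair, some $r$-dimensional $R\le T$ contains the row space of the difference. Every point of $f=(i,R)$ then lies in the other ball, so $\mu(\mathcal B_f)>1/4$.

A uniform $R$ inside a uniform $T$ is uniform. Hence these cells form a fraction at least $1/(8{2r\brack r})$ of all cells, and $\Pi(C)\gtrsim q^{-r^2}$. This proves (a) in this case. It also proves (b), because there $r^2\le\Delta+O(n)$. We may now assume that at least half of the edges are not short.

*Step 2: links.* A *link* is a triple $(f,f',Y)$ such that

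- $f=(i,R)$ and $f'=(i',R')$ are cells with $R\cap R'=0$;
- $ii'$ is an edge of $G_{R+R'}$;
- $Y$ is a point of both cells.

The two cells determine $Y$. Each cell is therefore the first entry of at most ${n\brack r}K/A<4q^{mr-\Delta}$ links.

Take an edge $ii'$ of $G_T$ that is not short. Choose an $r$-dimensional subspace $R_0$ of the row space of $c_{i'}-c_i$. There are $q^{r^2}|\mathrm{GL}_r(q)|>q^{2r^2}/4$ pairs $(R,R')$ such that $R_0,R,R'$ are pairwise complementary in $T$.

For each pair, write $c_{i'}-c_i=X-X'$ with row spaces in $R$ and $R'$. These row spaces are exactly $R$ and $R'$, since $R_0$ projects onto both. Thus $Y=c_i+X$ gives a link. In total there are
$$\gtrsim{n\brack 2r}\frac{K^2}{A}\,q^{2r^2}\gtrsim K{n\brack r}\,q^{mr-\Delta}$$
links. So the average number of links per cell is within a constant factor of the upper bound $4q^{mr-\Delta}$.

*Step 3: levels.* Fix $0<\tau<1$, and let $Y$ be a point of at least two cells, one of them $f=(i,R)$. Call $J\le R$ *shared* at $Y$ if $J\le R'$ for another cell $(i',R')$ through $Y$. Necessarily $i'\ne i$.

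Adding to $Y$ any matrix with row space in a shared $J$ keeps it in $B_r(c_{i'})$. Thus the annihilator of $J$ is free in the sense of Lemma 1, with $\mathcal B=\mathcal B_f$.

Define the *level* of $(f,Y)$ as the largest $j$ such that at most a fraction $\tau$ of the $j$-dimensional subspaces of $R$ are unshared. An unshared subspace belongs to only one cell through $Y$. Hence, for $j<r$, the number of cells through $Y$ of level at most $j$ is at most
$$\frac{{n\brack j+1}}{\tau{r\brack j+1}}<\frac4\tau\,q^{(j+1)b}. \tag{6}$$

Charge a link $(f,f',Y)$ to $f$ if the level of $(f',Y)$ is at most that of $(f,Y)$. By symmetry, at least half of the links are charged. By Step 2, a fraction $\gtrsim1$ of the cells each receive $\gtrsim q^{mr-\Delta}$ charges.

Consider such a cell $f$. If one of its points has level $r$, then $R$ itself is shared and $\mu(\mathcal B_f)>1/4$. Otherwise, (6) shows that for some $j<r$ the set $\mathcal S$ of its points of level $j$ satisfies
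$$\mu(\mathcal S)\gtrsim\frac{\tau}{r}\,q^{-\Delta-(j+1)b}.$$

For (a), take $\tau=1/(2r)$ and apply Lemma 1(a) and (5).

For (b), take $\tau=2^{-r-1}$ and $tr=\Delta+jb+c_0n$. A sufficiently large absolute constant $c_0$ ensures both $\mu(\mathcal S)\ge q^{-tr}$ and $t\ge r$. Since
$$(r-j)(t-j)=(1-j/r)\big(\Delta+j(b-r)+c_0n\big),$$
Lemma 1(b) and (5) finish the proof. ∎

The next lemma lowers the radius while keeping $a$ and $b$ fixed.

**Lemma 3.** *Let $1\le r\le\rho$, and let $C\subseteq\mathbb F^{m\times n}$ have size $K$. There is a code $C'\subseteq\mathbb F^{(a+r)\times(b+r)}$ of size between $K/8$ and $K$ such that $\Pi(C)\gtrsim\Pi(C')$, where $C'$ is taken with radius $r$.*

*Proof.* Put $h=\rho-r$, and fix the entries $Z$ of $Y$ in its first $h$ rows and first $h$ columns. Call $i$ *active* if the top left $h\times h$ block of $Y-c_i$ is invertible. For active $i$, the Schur complement formula gives
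$$\mathrm{rk}(Y-c_i)=h+\mathrm{rk}(Y'-c_i^Z).$$
Here $Y'$ is the bottom right block of $Y$, and $c_i^Z$ depends only on $c_i$ and $Z$. Thus every pair counted by $\Pi$ for the code $(c_i^Z)_{i\text{ active}}$ gives a pair counted by $\Pi(C)$.

On average more than $K/4$ indices are active. So at least $1/7$ of the $q^{h(m+n-h)}$ choices of $Z$ have at least $K/8$ active indices. Among these choices, let $C'$ minimize $\Pi$. If $v'$ is the ball volume in the smaller space, then (1) gives $q^{h(m+n-h)}v'>v/4$. Summing over $Z$ proves the claim. ∎

For large radii we use a different argument. We find overlaps at a larger radius by counting, and then lower that radius one step at a time. This is in the spirit of the straight-line bound of Shannon, Gallager, and Berlekamp [8].

**Lemma 4.** *If $\rho\ge m/\sqrt2+1$ and $8\le K\le q^{ab}$, then every code of size $K$ satisfies $\Pi(C)\gtrsim4^{-b}q^{-a-b-\Delta}$.*

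*Proof.* The hypothesis gives $\rho-a\ge\sqrt2\,a+3$, and hence
$$(\rho-a)(\rho-b)\ge2ab+9. \tag{7}$$

Put $\theta_s=(m-s)(n-s)$. Let $\Omega_s$ be the set of pairs $(i,Y)$ such that $\mathrm{rk}(Y-c_i)=\mathrm{rk}(Y-c_{i'})=s$ for some $i'\ne i$. Let $s_0$ be the least $s\ge\rho$ with $K\ge8q^{\theta_s}$, so that $\rho<s_0\le n$. We prove by downward induction that
$$|\Omega_s|\ge L_s:=2^{-6}4^{s-s_0}K^2q^{mn-2\theta_s-a-b+1}\qquad(\rho\le s\le s_0). \tag{8}$$
The case $s=\rho$ gives the lemma.

For the base case, (1) gives $|\Omega_{s_0}|\ge KN_{s_0}-q^{mn}\ge Kq^{mn-\theta_{s_0}}/8$. Minimality of $s_0$ gives $K<8q^{\theta_{s_0}+a+b-1}$. These two inequalities yield (8) for $s=s_0$.

Now assume (8) for some $s>\rho$. Discard each $(i,Y)$ for which $Y$ is within distance $a+b$ of $\alpha c_i+(1-\alpha)c_{i'}$ for some $i'$ and some $\alpha\in\mathbb F$. This removes at most
$$qK^2v(a+b)<4K^2q^{mn+1-(\rho-a)(\rho-b)}$$
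pairs. Since $L_s\ge2^{-2b-4}K^2q^{mn-2ab+a+b-1}$ and $a\ge b$, inequality (7) shows that this is at most $L_s/2$.

Take a remaining pair with witness $i'$, and put $X=Y-c_i$ and $X'=Y-c_{i'}$. Let $u=Xx=X'x'$ range over the intersection of their column spaces. Let $w=yX=y'X'$ range over the intersection of their row spaces. These intersections have dimensions at least $2s-m$ and $2s-n$.

The bilinear forms $G(u,w)=wx$ and $G'(u,w)=y'u$ are well defined. If both equal $1$, then $X-uw$ and $X'-uw$ both have rank $s-1$, by Wedderburn's rank reduction. Moreover,
$$\alpha G+\beta G'=y'(\alpha X'+\beta X)x,$$
where $x$ and $y'$ range over subspaces of codimensions at most $m-s$ and $n-s$.

If $\alpha+\beta\ne0$, then $\mathrm{rk}(\alpha X'+\beta X)>a+b$, because the pair was not discarded. So $\alpha G+\beta G'$ has rank at least $3$. For a nontrivial additive character $\psi$ of $\mathbb F$, the fraction of pairs $(u,w)$ with $G=G'=1$ is therefore
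$$q^{-2}\sum_{\alpha,\beta}\psi(-\alpha-\beta)\,q^{-\mathrm{rk}(\alpha G+\beta G')}\ge q^{-2}(1-q^{-1})\ge\tfrac12q^{-2}.$$
Here the terms with $\alpha+\beta=0$ are positive, and the term $\alpha=\beta=0$ equals $1$.

Thus at least $\frac12q^{4s-m-n-2}$ choices of $(u,w)$ give $(i,Y-uw)\in\Omega_{s-1}$. Each element of $\Omega_{s-1}$ arises in at most $q^{m+n}$ ways. Hence
$$|\Omega_{s-1}|\ge\tfrac14q^{-2(m+n-2s+1)}L_s=L_{s-1}. \qquad ∎$$

## IV. Bounds on the Volume of a Union of Balls

We now combine these lemmas.

**Theorem 1.** *Let $0<\rho<n\le m$ and $32A\le K\le q^{mn}/v$. Then $P(K)\le\lambda/2$, and the following lower bounds hold.*

1. *If $m\ge2n-\rho-1$, then $P(K)\gtrsim\rho^{-2}q^{-(n-\rho)}\lambda$.*
2. *If $\log_qK\le a(a+2b)/4$ or $\rho\ge m/\sqrt2+1$, then $P(K)\ge(nq)^{-O(n)}\lambda$.*
3. *In all cases, $P(K)\ge(nq)^{-O(n)}q^{-(n-\rho)^2/44}\lambda$.*

*Proof.* For independent uniform centers, the expected sum of all pairwise intersections is $\binom K2v^2/q^{mn}$. This gives the upper bound.

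By (2), it suffices to prove the lower bounds for $\Pi(C)$. Note that $\Delta\ge0$. If $\rho\ge m/\sqrt2+1$, then $a<n$, and Lemma 4 gives part 2.

For the other claims, put $\Delta_r=r(a-b+r)$. Let $r$ be the least positive integer with $K\ge32q^{ab-\Delta_r}$. Since $A=q^{ab-\Delta_{\min\{\rho,b\}}}$, we have $r\le\min\{\rho,b\}$. Also,
$$32q^{-\Delta_r}\le q^{-\Delta}<32q^{-\Delta_{r-1}}. \tag{9}$$
In particular, $\Delta\ge(r-1)^2-5$.

Apply Lemma 3 with this $r$. The resulting code satisfies the hypotheses of Lemma 2, and its value of $q^{-\Delta}$ is smaller by a factor of at most $8$. So both bounds of Lemma 2 hold for $\Pi(C)$, with the original $\Delta$.

*Part 1.* Here $a\ge2b-1$, so $\Delta_{r-1}\ge(r-1)b$. By (9), the number $x=q^{-\Delta-b}$ satisfies $x<32q^{-rb}$. Hence $q^{-r^2}\ge x/32$, and for every $j<r$,
$$(xq^{-jb})^{1-j/r}\ge x\cdot x^{-j/r}q^{-jb}\ge x/32.$$
Lemma 2(a) gives $\Pi(C)\gtrsim x/r^2$, as required.

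*Parts 2 and 3.* If $a\ge2b$, both follow from part 1, so assume $a<2b$. Then (9) gives $\Delta_r-O(n)\le\Delta<\Delta_r$. With $y=j/r$, the exponent in Lemma 2(b) is
$$(1-y)\big(\Delta+yr(b-r)\big)\le\Delta+yr\big(2b-a-2r-y(b-r)\big)+O(n). \tag{10}$$

Suppose that $\log_qK\le a(a+2b)/4$. Then $\Delta\ge\frac a2(b-\frac a2)$, which is the value of $\Delta_s$ at $s=b-a/2$. Since $\Delta<\Delta_r$, we get $r>b-a/2$. The middle term on the right of (10) is then nonpositive, which proves part 2.

In general, that term can be positive only if $r<b/2$. Maximizing over $y$ and using $a\ge b$ bounds it by
$$\frac{r(b-2r)^2}{4(b-r)}\le b^2\max_{0\le\xi\le1/2}\frac{\xi(1-2\xi)^2}{4(1-\xi)}<\frac{b^2}{44}.$$
The maximum occurs at $\xi=(3-\sqrt5)/4$. This proves part 3. ∎

To compare Theorem 1 with $B(K)$, take $n\ge7$, $m\ge2n$, $2\rho<n$, and $K=32A$. By [2, Proposition 4], the overlap guaranteed in [1, Lemma 2] is
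$$Kv-B(K)=(K-A)\,q^{\rho^2}{2\rho\brack\rho}<4Kq^{2\rho^2}.$$
Theorem 1 gives
$$\rho^{-2}Kq^{(2\rho-1)(n-\rho)}\lesssim Kv-U(K)\lesssim Kq^{2\rho(n-\rho)}.$$
When $\rho/n$ tends to a constant in $(0,1/2)$, the improvement is a factor $q^{\Theta(n^2)}$, and only a factor $q^{O(n)}$ remains.

Some loss of this smaller order is unavoidable, because structured codes can beat random ones by that much.

**Proposition 1.** *If $2\rho<n$, $m>2n$, and $K=q^nA$, then $\lambda\le1$ and $P(K)\le4q^{\rho^2-n}\lambda$. In particular, for $\rho=1$ and $q^n\ge32$, part 1 of Theorem 1 is tight up to an absolute constant at this $K$.*

*Proof.* Here $\Delta=\rho(m-n+\rho)-n\ge2$, so $\lambda\le1$. Fill the top $m-n$ rows from an MRD code of distance $2\rho+1$. Independently, fill the bottom $n$ rows from an MRD code of distance $2\rho$. This gives $q^nA$ codewords.

Suppose that $c+X=c'+X'$, where $c\ne c'$ and both errors have rank at most $\rho$. The top parts of $c$ and $c'$ must agree, and $c-c'$ must have rank $2\rho$. So the row spaces of $X$ and $X'$ meet trivially. Their top parts are equal, and hence zero.

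Only the errors supported on the bottom $n$ rows can therefore contribute to $\Pi(C)$. By (1), $\Pi(C)\le4q^{-\rho(m-n)}\le4q^{\rho^2-n}\lambda$. ∎

Theorem 1 also bounds $K_{\mathrm R}(q^m,n,\rho)$, the least size of a code with covering radius $\rho$.

**Corollary 1.** *There is an absolute constant $c>0$ such that, if $m\ge2n-\rho-1$ and $q^{mn}/v\ge32A$, then*
$$K_{\mathrm R}(q^m,n,\rho)\ge\big(1+c\,\rho^{-2}q^{-(n-\rho)}\big)\,q^{mn}/v .$$

*Proof.* The quantity $Kv-U(K)$ is nondecreasing in $K$, and it equals $Kv-q^{mn}$ at $K=K_{\mathrm R}$. Apply part 1 of Theorem 1 at $K=\lfloor q^{mn}/v\rfloor$. ∎

Thus, for fixed $q,n,\rho$, the covering density stays bounded away from $1$ as $m\to\infty$.

Finally, we state the error exponent. Fix $q$, and let $n\to\infty$ with $m/n\to\nu$, $\rho/n\to\varrho\in(0,1)$, and $n^{-2}\log_qK\to\kappa$. The Singleton rate and the capacity are
$$\kappa_0=\nu\max\{0,1-2\varrho\},\qquad \kappa_1=(\nu-\varrho)(1-\varrho).$$
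For $\kappa<\kappa_0$ the optimal error probability is eventually zero. Above $\kappa_0$, Theorem 1 gives the following.

**Corollary 2.** *Let $\kappa_0<\kappa<\kappa_1$. If $\kappa<(\nu-\varrho)(\nu+2-3\varrho)/4$ or $\varrho>\nu/\sqrt2$, then*
$$-n^{-2}\log_qP(K)\longrightarrow\kappa_1-\kappa .$$
*The first condition always holds when $\nu\ge2-\varrho$. Without either condition, every limit point lies between $\kappa_1-\kappa$ and $\kappa_1-\kappa+(1-\varrho)^2/44$.*

Table I gives examples. Whether the exponent equals $\kappa_1-\kappa$ in the remaining cases, notably for square matrices with $\varrho\le1/3$, is not settled here.

**Table I.** Rates above the Singleton bound at which the exponent is determined.

| $\nu$ | $\varrho$ | $\kappa_0$ | $\kappa_1$ | Exponent proved equal to $\kappa_1-\kappa$ for |
|---|---|---|---|---|
| 2 | 0.1 | 1.6 | 1.71 | all $\kappa_0<\kappa<\kappa_1$ |
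| 1.5 | 0.25 | 0.75 | 0.9375 | $0.75<\kappa<0.859$ |
| 1 | 0.25 | 0.5 | 0.5625 | no rate (gap below $0.013$) |
| 1 | 0.4 | 0.2 | 0.36 | $0.2<\kappa<0.27$ |
| 1 | 0.5 | 0 | 0.25 | $0<\kappa<0.1875$ |
| 1 | 0.75 | 0 | 0.0625 | all $\kappa_0<\kappa<\kappa_1$ |
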